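# On Binary Networked Public Goods Games with Altruism Beyond Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Binary Networked Public Goods (BNPG) game with altruism, each player decides whether to invest and cares about the benefits of some of her neighbours. Maiti and Dey showed that the existence of a Pure Strategy Nash Equilibrium (PSNE) can be decided in polynomial time on complete graphs and on trees. We ask how far these results extend to hereditary classes of networks. We first show that the problem is strongly NP-complete on six simple families, among them complete graphs minus a perfect matching and complete graphs with one leaf attached to each vertex. We then show that this list is complete, in the following sense: on every hereditary class of bounded clique-width that contains none of the six families, the problem has a pseudo-polynomial algorithm. Finally, we classify every class defined by finitely many forbidden induced subgraphs. On such a class the problem is polynomial-time solvable, or NP-complete with a pseudo-polynomial algorithm, or strongly NP-complete, and we give an explicit criterion for each case. The results concern heterogeneous games. The lower bounds hold for symmetric altruism of any fixed positive rational strength, and the algorithms also handle asymmetric altruism.

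## 1 Introduction

A BNPG game models yes-or-no decisions, such as vaccination, that cost the decision maker something and benefit her neighbours in a network. Yu, Kempe and Vorobeychik [17] added altruism to this model. A second network records which neighbours a player cares about, and a multiple of their benefits enters her utility. A PSNE need not exist, and deciding whether one does is NP-complete even without altruism [18].

Maiti and Dey [14] found three kinds of networks on which the problem with altruism is easy: trees, graphs of bounded circuit rank, and complete graphs. They left graphs of bounded treewidth open. Complete graphs are the surprising case, because they allow a completely arbitrary altruistic network. It is natural to hope that other dense networks of simple structure, such as complete bipartite graphs or cliques with small trees attached, are easy too.

We show that they are not. In a complete graph all players benefit from the same number of investors. Once two neighbours of a player benefit from different sets of investors, she can respond to the difference between their counts. This lets a dense network check arbitrary constraints. We identify the induced subgraphs that make this possible and use them to classify hereditary classes, that is, classes closed under deleting players.

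### 1.1 Contribution

| Input network | Without altruism | With altruism |
|---|---|---|
| Tree, complete graph | P [18] | P [14] |
| Complete graph minus a perfect matching | P | **strongly NP-complete** |
| Complete graph with a leaf at each vertex | P | **strongly NP-complete** |
| Complete bipartite graph, complete split graph | P | **strongly NP-complete** |
| Treewidth at most $w$, for fixed $w\ge2$ | P [13, 16] | **NP-complete, pseudo-polynomial** |

*Table 1. PSNE existence in heterogeneous games. Bold entries are proved here. For the middle three rows without altruism, see the start of Section 3.*

We prove strong NP-completeness on six *dense families* [Theorem 1]. Hardness follows for threshold graphs, proper interval graphs and block graphs, the last being the usual common generalization of trees and cliques.

There is no further obstruction of this kind. On any hereditary class containing none of the six families, the problem can be solved in time $(nW)^{O(\mathrm{cw})}$, where $W$ is the largest number in the input and $\mathrm{cw}$ is the clique-width [Theorem 2]. Among classes defined by one forbidden induced subgraph, the result of [14] for complete graphs extends only to their disjoint unions, unless P = NP [Corollary 1].

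We then determine the complexity on every class defined by finitely many forbidden induced subgraphs [Theorem 4]. Two ingredients of this classification also answer the treewidth question of [14]. The problem is NP-complete on graphs of treewidth two [Theorem 3], and it is pseudo-polynomial for each fixed treewidth [Lemma 2].

### 1.2 Related Work

The closest work is [14]. Our algorithm uses its test for complete graphs inside each class of twins. Our main reduction lets a player read a count through a neighbour who never invests, an idea that appears in the PPAD-hardness proof of [14].

Without altruism, Yu et al. [18] treated trees and cliques, and Maiti and Dey [13] studied many graph parameters. Yang and Wang [16] gave polynomial algorithms for bounded treewidth and for networks whose critical clique graph is a forest. The critical clique graph of a complete split graph is a star, so Theorem 1 shows that the latter result fails with altruism unless P = NP. Other works restrict the best-response patterns instead of the network [7, 11].

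On the graph side, we use a Ramsey theorem for matrices [5, 8], a theorem of Gurski and Wanke [9], and Hickingbotham's pathwidth version [10] of the dichotomy of Lozin and Razgon [12]. Avoiding finitely many forbidden subgraphs by long subdivisions is Alekseev's method [1]. Discarding dominated table entries goes back to Nemhauser and Ullmann [15].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. A game has a simple undirected *input network* $G=(V,E)$ on $n$ players and an *altruistic network* $H$ on $V$. The set $N_v$ of out-neighbours of $v$ in $H$ consists of neighbours of $v$ in $G$. Altruism is *symmetric* if $H$ is undirected, which is a special case of the directed, or *asymmetric*, model.

For a profile $\mathbf x\in\{0,1\}^V$, let $n_v$ be the number of neighbours of $v$ in $G$ who invest (play 1), and put $t_v=x_v+n_v$. The utility of $v$ is
$$U_v(\mathbf x)=g_v(t_v)+a\sum_{u\in N_v}g_u(t_u)-c_vx_v .$$
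Here $g_v$ is non-negative and non-decreasing, and $a,c_v\ge0$. Games are *heterogeneous*: $g_v$ and $c_v$ may depend on $v$. With $\Delta g(j)=g(j+1)-g(j)$, the *gain* of $v$ from investing is
$$\phi_v=\Delta g_v(n_v)+a\sum_{u\in N_v}\Delta g_u(t_u-x_v)-c_v. \tag{1}$$
Player $v$ is *stable* if $x_v=1$ and $\phi_v\ge0$, or if $x_v=0$ and $\phi_v\le0$. A PSNE is a profile in which all players are stable.

The input lists $c_v$ and $g_v(0),\dots,g_v(\deg v+1)$ as binary integers, and $a$ as a fraction. Let $W$ be the largest integer that appears. An algorithm is *pseudo-polynomial* if it runs in time polynomial in $n$ and $W$. The problem is *strongly NP-complete* if it is NP-complete with $W$ polynomial in $n$. Membership in NP follows from (1). When we restrict the problem to a class, $G$ is promised to lie in that class.

In reductions, $a>0$ is a fixed rational, and we define $g_v$ by $g_v(0)=0$ and its differences. Multiplying all costs and benefits by twice the denominator of $a$ will make them integers.

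A *selfish* player is isolated in $H$. By taking $c_v=1$ and $\Delta g_v(j)\in\{0,1,2\}$, we can give her any best-response rule that depends only on $n_v$ [13]. Rules of the form "invests iff" are strict. An *idle* player is selfish and always strictly prefers 0. A *free* player is selfish and always indifferent.

### 2.1 Families of Networks

**Definition 1 (Dense families).** The $m$-th member of each dense family has vertex set $B\cup D$, where $B=\{b_1,\dots,b_m\}$ and $D=\{d_1,\dots,d_m\}$. Its edges are given by the table.

| Family | $B$ | $D$ | $b_id_j$ is an edge | Has no induced |
|---|---|---|---|---|
| biclique | independent | independent | always | $K_3$ |
| split | clique | independent | always | $C_4$, $P_4$ |
| spider | clique | independent | iff $i=j$ | $C_4$, $K_4-e$ |
| prism | clique | clique | iff $i=j$ | $3K_1$, $K_4-e$ |
| cocktail party | clique | clique | iff $i\ne j$ | $3K_1$, $P_4$ |
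| co-chain | clique | clique | iff $i\ge j$ | $3K_1$, $C_4$ |

A class *contains* a family if it contains all its members. The last column shows that no family is redundant: for each row and each $m\ge3$, the $m$-th member of every other family has an induced subgraph listed in that row.

**Definition 2 (Theta families).** The graph $\Theta^0_{\ell,m}$ consists of two *poles* joined by $m$ internally disjoint paths, each with $\ell$ inner vertices. The graph $\Theta^1_{\ell,m}$ also has an edge between the poles. For fixed $\ell\ge1$ and $\epsilon\in\{0,1\}$, the graphs $\Theta^\epsilon_{\ell,m}$ with $m\ge1$ form a *theta family*.

### 2.2 Standard Definitions

See [4] for treewidth and pathwidth, and [9] for clique-width. None of them increases on taking induced subgraphs. A graph is *$\mathcal F$-free* if it has no induced subgraph isomorphic to a member of $\mathcal F$. A *tripod* is a forest whose components are paths or subdivisions of $K_{1,3}$.

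Two vertices are *twins* if they have the same closed neighbourhood. Each twin class is a clique, and two classes are joined by all possible edges or by none. The *critical clique graph* $Q(G)$ has the twin classes as vertices, two being adjacent if they are joined in $G$. Choosing one vertex from each class exhibits $Q(G)$ as an induced subgraph of $G$.

We use three known results.

**Fact 1 ([5, 8]).** For every $k$ there is a number $\rho(k)$ with the following property. Every 0/1 matrix with at least $\rho(k)$ distinct rows has, after permuting rows and columns, a $k\times k$ submatrix whose ones lie exactly at the positions $i=j$, exactly at the positions $i\neq j$, or exactly at the positions $i\ge j$.

**Fact 2 ([9]).** For $r\ge2$, a graph of clique-width $k$ with no $K_{r,r}$ subgraph has treewidth at most $3k(r-1)-1$.

**Fact 3 ([10, Theorem 3]).** If a finite set $\mathcal F$ includes a complete graph, a complete bipartite graph, a tripod and the line graph of a tripod, then $\mathcal F$-free graphs have bounded pathwidth.

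The tripods of [10] have no path components. Each of our tripods is an induced subgraph of one of those, and likewise for their line graphs, so the statement above follows.

## 3 Results for Dense Networks

Proofs of statements marked (⋆) appear in Section 6.

Without altruism, all six dense families are easy. Guess the numbers of investors in $B$ and in $D$. Then choose the actions of $b_i,d_i$ for $i=1,\dots,m$ by dynamic programming, remembering how many investors have been chosen on each side. This information determines $n_{b_i}$ and $n_{d_i}$.

Maiti and Dey [14] showed that on complete graphs, guessing the number of investors still suffices with altruism. By a reduction from Independent Set, we show that the six families become hard.

**Theorem 1.** *For each dense family and each fixed rational $a>0$, deciding the existence of a PSNE with symmetric altruism is strongly NP-complete on the members of the family.*

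*Proof.* Let $J$ be a graph on $[k]$ and let $1\le h\le k$. Deciding whether $J$ has an independent set of size $h$ is NP-complete [6]. By taking two disjoint copies of $J$ and doubling $h$, we may assume that $k$ and $h$ are even.

**Roles.** Each $i\in[k]$ gets a *variable* $z_i$ and two *observers* $o_i^+,o_i^-$. There are also *checkers* $v$, each with a set $I_v\subseteq[k]$. Every $i\in[k]$ gets two checkers with $I_v=\{i\}$, and every edge $ij$ of $J$ gets $4k$ checkers with $I_v=\{i,j\}$. Finally there are two *judges* $p,q$.

Take the member of the family with $m=4k+4k|E(J)|+2$, so that $n=2m$. Put $z_i=d_{2i}$ and
$$(o_i^+,o_i^-)=\begin{cases}(d_{2i},d_{2i-1})&\text{biclique, split},\\ (b_{2i},b_{2i-1})&\text{spider, prism, co-chain},\\ (b_{2i-1},b_{2i})&\text{cocktail party}.\end{cases}$$
Thus $z_i=o_i^+$ in the first two families. Place the checkers and judges on distinct vertices $b_j$ with $j>2k$, except that in the biclique $p=d_m$. All players without a role are idle.

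In each family, every checker is adjacent to every observer. Moreover, whenever all investors are variables, checkers or judges, Definition 1 gives
$$t_{o_i^+}-t_{o_i^-}=x_{z_i}. \tag{2}$$
The judge $p$ is adjacent to all variables (split, cocktail party, co-chain) or to none (biclique, spider, prism). Put $\sigma=1$ in the first case and $\sigma=0$ in the second.

**Payoffs.** The network $H$ joins each checker $v$ to $o_i^+$ and $o_i^-$ for all $i\in I_v$, and has no other edges.

- A checker has $g_v=0$ and $c_v=a\big((n+1)|I_v|-\tfrac12\big)$.
- The observers have $\Delta g_{o_i^+}(j)=j$ and $\Delta g_{o_i^-}(j)=n-j$. An observer who is not a variable has cost $n+1$.
- In the biclique and split families each variable has cost $2h$. In the other families the variables are free.
- The judges are selfish. Judge $q$ invests iff $n_q$ is odd. Judge $p$ invests iff $n_p$ is even and $n_p\neq(2+\sigma)h$.

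All numbers are polynomial in $n$.

Since checkers have $g_v=0$, the gain of an observer $o$ is $\Delta g_o(n_o)-c_o$. Hence observers who are not variables always strictly prefer 0. Consider any profile in which they and the idle players play 0. By (1) and (2), a checker has gain
$$\phi_v=a\sum_{i\in I_v}(n+x_{z_i})-c_v=a\Big(\tfrac12-\sum_{i\in I_v}(1-x_{z_i})\Big).$$
So she invests iff all $z_i$ with $i\in I_v$ do.

Let $Y=\{i:x_{z_i}=1\}$, let $y=|Y|$, and let $e$ be the number of edges of $J$ inside $Y$. If the checkers are stable, exactly $2y+4ke$ of them invest, and
$$n_p=x_q+(2+\sigma)y+4ke. \tag{3}$$

**Correctness.** Suppose that $Y$ is an independent set of size $h$. Let the variables $z_i$ with $i\in Y$ invest, together with their $2h$ singleton checkers, and let everyone else play 0. The checkers are stable. Judge $p$ is stable by (3). Judge $q$ is stable because $n_q\in\{h,2h,3h\}$ is even. In the biclique and split families each variable has $2h$ investing neighbours, so her gain is zero. The remaining players are free or always prefer 0. Hence the profile is a PSNE.

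Conversely, take a PSNE and suppose that $n_p\ne(2+\sigma)h$. The judges' rules then make $t_p$ odd and $t_q$ even. Outside the biclique family, $p$ and $q$ are adjacent and have the same other non-idle neighbours. So $t_p=t_q$, a contradiction. In the biclique, every variable has gain $n_p-2h\ne0$, so $y\in\{0,k\}$ and $y$ is even. Then $t_p=x_p+x_q+2y+4ke$ and $t_q=x_p+x_q+y$ have the same parity, again a contradiction.

Therefore $n_p=(2+\sigma)h<4k$. By (3) we get $e=0$ and $x_q=(2+\sigma)(h-y)$, which forces $y=h$. So $Y$ is an independent set of size $h$. ∎

We next describe the networks that avoid the six families. For $r\ge2$, call a twin class an *$r$-hub* if its degree in $Q(G)$ is at least $r$. Call $G$ *$r$-tame* if $Q(G)$ has no $K_{r,r}$ subgraph and every $r$-hub has fewer than $r$ players.

**Lemma 1.** *For every $m$ there is an $r$ such that every graph that is not $r$-tame has the $m$-th member of some dense family as an induced subgraph.*

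*Proof.* By Ramsey's theorem, choose $k$ such that every graph on $k$ vertices has a clique or an independent set of size $2m$. Choose $r\ge 2$ such that every graph on $r$ vertices has a clique or an independent set of size $\max\{m,\rho(k)\}$.

Suppose that $G$ is not $r$-tame. Whichever condition fails, there are disjoint sets $A,A'$ of $r$ vertices each, with all edges between them, such that no two vertices of $A'$ are twins. Shrink each set to a clique or an independent set of size $\max\{m,\rho(k)\}$. If either set is independent, we obtain the $m$-th biclique or split graph.

Otherwise $A'$ is a clique without twins, so its vertices have distinct neighbourhoods in $V\setminus A'$. Fact 1 gives $b_1,\dots,b_k\in A'$ and $d_1,\dots,d_k\notin A'$ with adjacency pattern $i=j$, $i\ne j$ or $i\ge j$. Keep $2m$ indices for which the $d_j$ form a clique or an independent set, and renumber them in order.

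If the $d_j$ form a clique, the three patterns give a prism, a cocktail party graph and a co-chain graph, respectively. If they are independent, the first pattern gives a spider. For the other two patterns, $b_{m+1},\dots,b_{2m}$ and $d_1,\dots,d_m$ induce the $m$-th split graph. ∎

The next lemma combines the clique test of [14] with dynamic programming on $Q(G)$. Part (b) is needed only in Section 4.

**Lemma 2.** *Fix $r\ge2$. Consider games with asymmetric altruism in which every $r$-hub has fewer than $r$ players and $Q=Q(G)$ has treewidth at most $w$, where $w\ge 1$.*

*(a) PSNE existence can be decided in time $(nW)^{O(w)}$.*

*(b) Suppose also that every $r$-hub is a single player, and that any two vertices of $Q$ can be separated by deleting at most $\lambda$ edges. Then, for fixed $w$ and $\lambda$, PSNE existence can be decided in polynomial time.*

*Proof.* **Labels.** A *label* of a class $K$ is a pair of integers $(k_K,t_K)$ with $0\le k_K\le|K|$ and $0\le t_K\le n$. These are intended to be the number of investors in $K$ and the common value of $t_v$ on $K$. The label of a hub also specifies actions $x_v$ for $v\in K$, with sum $k_K$.

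Write $[u]$ for the class of $u$, and set $\Delta g_u(j)=0$ for $j\notin\{0,\dots,\deg u\}$. Given a labelling, for $v\in K$ and $b\in\{0,1\}$ put
$$\phi_v^b=\Delta g_v(t_K-b)+a\sum_{u\in N_v}\Delta g_u(t_{[u]}-b)-c_v .$$
Call $K$ *satisfied* if both of the following hold.

1. $t_K=k_K+\sum_L k_L$, where $L$ ranges over the neighbours of $K$ in $Q$.
2. Some $X\subseteq K$ of size $k_K$ has $\phi_v^1\ge0$ for all $v\in X$ and $\phi^0_v\le0$ for all $v\in K\setminus X$. For a hub, $X$ must be the set of investors specified by its label.

By (1), a PSNE yields a labelling that satisfies every class. Conversely, given such a labelling, letting the union of the sets $X$ invest yields a PSNE.

For a non-hub, condition 2 is checked as in [14]. Every player must pass at least one of the two tests, at least $k_K$ must pass the first, and at least $|K|-k_K$ must pass the second.

**Messages.** For each edge $KL$ of $Q$, the two labels determine an integer vector, the *message* from $L$ to $K$.

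- If $K$ is not a hub, the vector has two coordinates for each neighbour of $K$. It holds $(k_L,t_L)$ in those belonging to $L$, and zeros elsewhere.
- If $K$ is a hub, the vector has one coordinate holding $k_L$. For each $v\in K$ it also has a *payoff coordinate* holding $(2x_v-1)\sum_{u\in N_v\cap L}\Delta g_u(t_L-x_v)$.

Whether $K$ is satisfied depends only on its label and the sum of the messages it receives. Increasing a payoff coordinate of this sum keeps a satisfied class satisfied.

**Dynamic program.** Compute a tree decomposition of $Q$ of width at most $w$ in time $n^{O(w)}$ [2]. Make it nice, with empty leaf and root bags and with each edge introduced exactly once [4].

For a node $\tau$, let $Q_\tau$ consist of the classes and edges introduced in its subtree. A *partial solution* is a labelling of $Q_\tau$ that satisfies all its classes outside the bag. This makes sense because all edges at those classes belong to $Q_\tau$. The *record* of a partial solution lists, for each class in the bag, its label and the sum of the messages it receives in $Q_\tau$.

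The sets of records are computed bottom-up, starting from the empty record at each leaf.

- To introduce a class, try all labels, with sum zero.
- To introduce an edge, add its two messages.
- To forget a class, keep the records in which it is satisfied and delete its entry.
- At a join, combine records with equal labels and add their sums.

A PSNE exists iff the root has a record. Each class has at most $2^r(n+1)^2$ labels. Its sum has at most $2r$ coordinates, each of absolute value at most $nW$. So each node has $(nW)^{O(w)}$ records, which proves (a).

**Pruning.** A record *dominates* another if it is at least as large in every payoff coordinate and equal elsewhere. The four operations preserve domination. Hence the maximal records of a node can be computed from those of its children, and we keep only these. For (b) it remains to bound their number.

Fix $\tau$. For each pair of classes in its bag, take an edge cut of size at most $\lambda$ that separates them in $Q_\tau$. Let $S$ be the union of these cuts. Then $|S|\le\lambda(w+1)^2$, and each component of $Q_\tau-S$ contains at most one class of the bag.

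The *signature* of a partial solution consists of the labels of the ends of edges in $S$, together with its record without the payoff coordinates. There are $n^{O(1)}$ signatures.

Take two partial solutions with the same signature, and label each component of $Q_\tau-S$ according to one of them. The neighbours of a class lie in its own component or are ends of edges in $S$. Thus each class receives the same messages as in the solution chosen for its component, and the result is again a partial solution.

Each hub has only one payoff coordinate. For a component containing a hub of the bag, choose the solution in which that coordinate is larger. The resulting record dominates both original records. So each signature gives at most one maximal record. Since all numbers have polynomially many bits, (b) follows. ∎

A network of treewidth $w$ has twin classes of size at most $w+1$. So part (a), with $r=w+2$, gives a pseudo-polynomial algorithm for every fixed treewidth. It also shows that the list in Theorem 1 is complete.

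**Theorem 2.** *Let $\mathcal C$ be a hereditary class. If $\mathcal C$ contains a dense family, then PSNE existence with symmetric altruism is strongly NP-complete on $\mathcal C$. Otherwise, PSNE existence with asymmetric altruism can be decided for $G\in\mathcal C$ in time $(nW)^{O(\mathrm{cw}(G))}$, where the implied constant depends only on $\mathcal C$.*

*Proof.* The first statement is Theorem 1. In each family, the $m$-th member is an induced subgraph of the next. So in the second case there is an $m$ such that none of the six $m$-th members lies in $\mathcal C$. By Lemma 1, all graphs in $\mathcal C$ are $r$-tame for one fixed $r$. By Fact 2, $Q(G)$ has treewidth at most $3r\cdot\mathrm{cw}(G)$. Now apply Lemma 2(a). ∎

**Corollary 1.** *If a graph $F$ is an induced subgraph of the three-vertex path $P_3$, then PSNE existence with altruism is polynomial-time solvable on $F$-free graphs. For every other $F$ it is strongly NP-complete.*

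*Proof.* In the first case, $F$-free graphs are disjoint unions of cliques, and [14] applies to each component. Now suppose that $F$ is an induced subgraph of both a biclique and a co-chain graph. Then $F$ is edgeless or complete bipartite, and it has no induced $3K_1$ or $C_4$. Hence it is an induced subgraph of $P_3$. For every other $F$, the $F$-free graphs therefore contain one of these two families, and Theorem 1 applies. ∎

## 4 Results for Finitely Many Forbidden Induced Subgraphs

Two sparse sources of hardness remain. The first needs no altruism. Maiti and Dey [13] proved hardness on cubic graphs, and we need a version in which the branching points are far apart.

**Lemma 3 (⋆).** *Let $\mathcal F$ be a finite set of graphs that includes no tripod, or includes no line graph of a tripod. Then PSNE existence is strongly NP-complete on $\mathcal F$-free graphs, even when $H$ has no edges.*

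The second source needs large numbers. An investor requires a weighted sum to be large enough, and a non-investor requires one to be small enough. Together they can demand an exact value.

**Theorem 3.** *For each theta family and each fixed rational $a>0$, PSNE existence with symmetric altruism is NP-complete on the members of the family. In particular, it is NP-complete on graphs of treewidth two.*

*Proof.* We reduce from Subset Sum [6]. Let $s_1,\dots,s_k$ be positive integers with sum $S$, and let the target $T$ satisfy $0<T<S$. Put $M=k+2$ and $P=\lceil2aS\rceil+1$. Take $\Theta^\epsilon_{\ell,k+2M}$ with poles $u,v$, and set
$$\Delta g_u(j)=\begin{cases}0&j<M\\P&j\ge M,\end{cases}\qquad \Delta g_v(j)=\begin{cases}P&j<M\\0&j\ge M.\end{cases}$$

On $M$ of the paths, the neighbour of $u$ is a selfish *$u$-guard*, who invests iff none of her neighbours does. On $M$ other paths, the neighbour of $v$ is a selfish *$v$-guard*, who invests iff her number of investing neighbours equals the number of poles adjacent to her. The other inner vertices of these $2M$ paths are idle.

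The remaining $k$ paths represent the items. The first and last inner vertices of path $i$ are its *terminals*, and they have $\Delta g(j)=s_ij$. Any other inner vertex of the path is selfish and invests iff some neighbour does. The network $H$ joins each terminal to the poles adjacent to it. The costs are as follows.

- If $\ell=1$, then $c_u=aT$ and $c_v=P+a(S+T)$. The single terminal of path $i$ has cost $s_i+aP$.
- If $\ell\ge2$, then $c_u=2aT$ and $c_v=P+2aT$. On path $i$, the terminal next to $u$ has cost $3s_i/2$, and the terminal next to $v$ has cost $s_i/2+aP$.

We first show that every PSNE has $x_u=1$ and $x_v=0$. Suppose that $x_u=0$. If $\ell=1$ and $x_v=1$, then terminal $i$ contributes at least $as_i$ to $\phi_u$, so $\phi_u\ge aS-aT>0$. In all other cases the $M$ $u$-guards invest, so $\phi_u\ge P-c_u>0$. Hence $x_u=1$. If also $x_v=1$, then the $M$ $v$-guards invest and $\phi_v\le2aS-c_v<0$. Hence $x_v=0$.

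Now fix $x_u=1$ and $x_v=0$. The inner vertices of the guard paths are all stable exactly when they all play 0. Then $t_u,t_v\le k+1<M$, whether or not $uv$ is an edge. So in (1), every occurrence of $\Delta g_u$ equals 0 and every occurrence of $\Delta g_v$ equals $P$.

If $\ell=1$, each terminal is indifferent. If $\ell\ge2$, each terminal strictly prefers to copy the inner vertex next to it. Also, two adjacent non-terminal inner vertices can both be stable only if they act alike. In both cases, the inner vertices of path $i$ are all stable exactly when they share one action $y_i$, which can be 0 or 1.

Substituting into (1) gives
$$\phi_u=\phi_v=a\min\{\ell,2\}\Big(\sum_i s_iy_i-T\Big).$$
Stability of the poles means $\phi_u\ge0\ge\phi_v$. So a PSNE exists iff $\sum_is_iy_i=T$ for some $y\in\{0,1\}^k$. ∎

To apply Lemma 2(b) when no theta family is present, we need small edge cuts. Call a path *long* if it has an inner vertex.

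**Lemma 4 (⋆).** *For all $w$ and $s$ there is a $\lambda$ with the following property. Let $Q$ be a simple graph of pathwidth at most $w$ in which no two vertices are joined by $s$ internally disjoint long paths. Then any two vertices of $Q$ can be separated by deleting at most $\lambda$ edges.*

We can now give the classification.

**Theorem 4.** *Let $\mathcal F$ be a finite set of graphs and let $\mathcal C$ be the class of $\mathcal F$-free graphs. Consider PSNE existence for heterogeneous BNPG games with altruism on $\mathcal C$.*

1. *If $\mathcal C$ contains a dense family, or $\mathcal F$ includes no tripod, or $\mathcal F$ includes no line graph of a tripod, then the problem is strongly NP-complete.*
2. *Otherwise, if $\mathcal C$ contains a theta family, then the problem is NP-complete and has a pseudo-polynomial algorithm.*
3. *Otherwise, the problem is polynomial-time solvable.*

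*The lower bounds hold for symmetric altruism and every fixed rational $a>0$. The algorithms allow asymmetric altruism and take $a$ as input.*

*Proof.* Case 1 follows from Theorem 1 and Lemma 3. Assume from now on that it does not apply.

As in Theorem 2, there is an $r$ such that every $G\in\mathcal C$ is $r$-tame. So $Q=Q(G)$ is $(\mathcal F\cup\{K_{2r},K_{r,r}\})$-free. By Fact 3, its pathwidth is at most a constant $w$. Lemma 2(a) gives a pseudo-polynomial algorithm, and Theorem 3 completes case 2.

In case 3, let $f$ be the largest number of vertices of a graph in $\mathcal F$. Choose $m$ such that $\Theta^\epsilon_{\ell,m}\notin\mathcal C$ for all $\ell\le f+1$ and both values of $\epsilon$. We verify the two hypotheses of Lemma 2(b). We use that every minor of $Q$ has pathwidth at most $w$ and is therefore $(w+1)$-colourable.

**Hubs are single players.** A class of degree at least $(w+1)m$ in $Q$ has $m$ pairwise non-adjacent neighbours. If it contained two players, they and representatives of these neighbours would induce $\Theta^1_{1,m}$. So for $r'=\max\{2,(w+1)m\}$, every $r'$-hub is a single player.

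**Edge cuts are small.** Put $s=(w+1)(f+1)m$. Suppose that two vertices $x,y$ of $Q$ are joined by $s$ internally disjoint long paths, and choose such paths with minimum total length. The interior of each is then an induced path. Only its first vertex is adjacent to $x$, and only its last vertex is adjacent to $y$.

Contract each interior to a vertex and colour the resulting minor with $w+1$ colours. This gives $(f+1)m$ interiors with no edges between them. Among these, either $m$ have the same number $\ell\le f$ of vertices, or $m$ have at least $f+1$ vertices each. Let $\epsilon=1$ if $xy$ is an edge and $\epsilon=0$ otherwise.

In the first case, $Q$ has an induced $\Theta^\epsilon_{\ell,m}$, contrary to the choice of $m$. In the second case, consider an induced subgraph of $\Theta^\epsilon_{f+1,m}$ with at most $f$ vertices. It misses an inner vertex of every path. By lengthening each path at a missed vertex, we see that it is also an induced subgraph of $Q$. Hence $\Theta^\epsilon_{f+1,m}$ is $\mathcal F$-free, again contrary to the choice of $m$.

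So Lemma 4 gives a constant $\lambda$, and Lemma 2(b) applies with $r'$, $w$ and $\lambda$. ∎

All three cases occur. Case 1 includes $P_4$-free graphs, case 2 includes $\{K_3,K_{3,3},P_4\}$-free graphs, and case 3 includes complete graphs.

## 5 Conclusion and Future Work

Unless P = NP, the algorithm of [14] for complete graphs does not survive the removal of a perfect matching or the addition of one leaf per vertex. Among hereditary classes of bounded clique-width, six families account for all strong NP-hardness. For classes with finitely many forbidden induced subgraphs, we determined the complexity for both small and large payoffs.

Our reductions use heterogeneous players and ties between actions. It would be interesting to find the corresponding classifications for fully homogeneous games and for games without ties. Hereditary classes that have unbounded clique-width and need infinitely many forbidden subgraphs are covered only by Theorem 2, and a full description of them remains open.

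## References

1. Alekseev, V.E.: On easy and hard hereditary classes of graphs with respect to the independent set problem. Discrete Appl. Math. 132 (2003)
2. Arnborg, S., Corneil, D.G., Proskurowski, A.: Complexity of finding embeddings in a $k$-tree. SIAM J. Algebraic Discrete Methods 8 (1987)
3. Berman, P., Karpinski, M., Scott, A.D.: Approximation hardness of short symmetric instances of MAX-3SAT. ECCC TR03-049 (2003)
4. Cygan, M., et al.: Parameterized Algorithms. Springer (2015)
5. Ding, G., Oporowski, B., Oxley, J., Vertigan, D.: Unavoidable minors of large 3-connected binary matroids. J. Combin. Theory Ser. B 66 (1996)
6. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
7. Gilboa, M., Nisan, N.: Complexity of public goods games on graphs. arXiv:2207.04238 (2022)
8. Gravier, S., Maffray, F., Renault, J., Trotignon, N.: Ramsey-type results on singletons, co-singletons and monotone sequences in large collections of sets. European J. Combin. 25 (2004)
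9. Gurski, F., Wanke, E.: The tree-width of clique-width bounded graphs without $K_{n,n}$. In: WG (2000)
10. Hickingbotham, R.: Induced subgraphs and path decompositions. arXiv:2206.15054 (2022)
11. Klimm, M., Stahlberg, M.J.: Complexity of equilibria in binary public goods games on undirected graphs. arXiv:2301.11849 (2023)
12. Lozin, V., Razgon, I.: Tree-width dichotomy. European J. Combin. 103 (2022)
13. Maiti, A., Dey, P.: On parameterized complexity of binary networked public goods game. In: AAMAS (2022). arXiv:2012.01880
14. Maiti, A., Dey, P.: On binary networked public goods game with altruism. arXiv:2205.00442 (2022)
15. Nemhauser, G.L., Ullmann, Z.: Discrete dynamic programming and capital allocation. Management Science 15 (1969)
16. Yang, Y., Wang, J.: A refined study of the complexity of binary networked public goods games. arXiv:2012.02916 (2020)
17. Yu, S., Kempe, D., Vorobeychik, Y.: Altruism design in networked public goods games. In: IJCAI, pp. 493–499 (2021)
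18. Yu, S., Zhou, K., Brantingham, P.J., Vorobeychik, Y.: Computing equilibria in binary networked public goods games. In: AAAI (2020)

## 6 Missing Proofs

*Proof of Lemma 3.* We reduce from (3,B2)-SAT, which is NP-complete [3]. In this problem every clause has three literals, and every variable has two positive and two negative occurrences. Let $f$ bound the number of vertices of the graphs in $\mathcal F$.

**The network $G_0$.** Create a vertex for each clause. For each variable, take the tree with two adjacent vertices of degree three and four leaves, and subdivide each edge $f+6$ times. Identify the four leaves with the clause vertices of the variable's occurrences.

All players are selfish.

- A clause vertex invests iff none of its neighbours does.
- For each negative occurrence, let $q$ and $p$ be the vertices at distance three and four from the clause vertex along the corresponding path. Player $p$ invests iff $n_p=2$, and player $q$ invests iff $n_q=1$.
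- Every other player is a *follower*, who invests iff some neighbour does.

A *wire* is a component of the subgraph induced by the followers. Each variable has one wire. Each negative occurrence has a further *short* wire of two vertices, between $q$ and the clause vertex. Since every wire has at least two vertices, its players are all stable in exactly two situations: they all invest, or none of them and none of their neighbours invests.

Take a PSNE, and call a variable true if its wire invests. A clause vertex cannot invest, since its neighbours would then invest. So it plays 0, and some wire adjacent to it invests. If that wire belongs to a variable, the variable is true and occurs positively in the clause. Suppose instead that it is the short wire of a negative occurrence. If the variable were true, the rules of $p$ and $q$ would give both $x_p=x_q$ and $x_q=1-x_p$. So the variable is false. In either case the clause is satisfied.

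Conversely, take a satisfying assignment. Give each variable's wire the value of the variable. For each negative occurrence, give the short wire and $q$ the value of the literal, and set $x_p=0$. Let the clause vertices play 0.

Then $n_p=1$, and $n_q$ equals the value of the literal, so $p$ and $q$ are stable. Every clause vertex has an investing neighbour. No wire playing 0 has an investing neighbour. Thus the profile is a PSNE.

Every induced subgraph of $G_0$ with at most $f$ vertices is a tripod. So $G_0$ is $\mathcal F$-free if $\mathcal F$ includes no tripod.

**The network $G_1$.** Replace each vertex of degree three in $G_0$ by a triangle whose corners inherit one edge each. The triangle of a follower consists of followers. In the triangle of a clause, one corner $z$ keeps the clause rule and the other two corners are free.

In a PSNE, $z$ cannot invest, since the wire next to it would then invest. So some neighbour of $z$ invests. If this neighbour is a free corner, the wire next to that corner invests. Thus some wire adjacent to the triangle invests, and the clause is satisfied as before. Conversely, a satisfying assignment gives a PSNE as before, with $x_z=0$ and each free corner copying the wire next to it.

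In an induced subgraph of $G_1$ with at most $f$ vertices, each component is a path or a triangle with at most one path attached at each corner. Such a graph is the line graph of a tripod. So $G_1$ is $\mathcal F$-free if $\mathcal F$ includes no line graph of a tripod.

In both games all costs and benefits are $O(n)$, so the hardness is strong. ∎

*Proof of Lemma 4.* Fix a path decomposition of $Q$ of width at most $w$. Let $I(v)$ be the interval of indices of the bags containing $v$. Adjacent vertices have intersecting intervals. The *load* of a vertex set $R$ is the largest number of its vertices in one bag. Define
$$\lambda_0=1,\qquad \lambda_j=1+s(2j-1)\lambda_{j-1}\quad(j\ge1).$$

We prove the following by induction on $j$. If $R$ has load at most $j$ and $x,y\notin R$ are distinct, then any family of edge-disjoint $x$–$y$ paths with interiors in $R$ has at most $\lambda_j$ members.

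For $j=0$ the set $R$ is empty, and the only possible path is the edge $xy$.

Let $j\ge1$. At most one path of the family is not long. By Menger's theorem, some set $Z\subseteq R$ with $|Z|<s$ meets every long $x$–$y$ path with interior in $R$. So it suffices to show that each $z\in Z$ lies on at most $(2j-1)\lambda_{j-1}$ paths of the family. Put
$$R'=\{v\in R\setminus\{z\}: I(v)\subseteq I(z)\},$$
$$X=\{x\}\cup\{v\in R: I(v)\cap I(z)\neq\emptyset,\ I(v)\not\subseteq I(z)\}.$$
Every bag that meets $R'$ also contains $z$, so $R'$ has load at most $j-1$. Every vertex of $X\setminus\{x\}$ lies in the first or the last bag containing $z$. Hence $|X|\le1+2(j-1)=2j-1$.

Take a path of the family through $z$, and follow it from $z$ towards $x$. The successor of a vertex in $R'\cup\{z\}$ has an interval that meets $I(z)$, so it lies in $R'\cup X$. Thus the path reaches some $x'\in X$ with all intermediate vertices in $R'$. These segments are edge-disjoint. By induction, at most $\lambda_{j-1}$ of them end at any given $x'$. This gives the required bound and completes the induction.

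Finally take $R=V(Q)\setminus\{x,y\}$, which has load at most $w+1$. The edge version of Menger's theorem gives the lemma with $\lambda=\lambda_{w+1}$. ∎
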